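# Counting Gaussian Neurons for Exact Reproduction in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Poly-sine-Gaussian networks, whose neurons combine $x$, $x^2$, $\sin x$ and $e^{-x^2}$, reproduce Gaussian radial basis functions (RBFs) exactly. The standard construction spends $dJ$ Gaussian neurons on $J$ terms in $\mathbb R^d$. We study how far this count can be lowered when the real weights, the depth and the number of other neurons are unrestricted. For terms with a common covariance, $\kappa_dJ+3d+2$ Gaussian neurons suffice for all centers and $\kappa_dJ$ are necessary for almost all centers, where
$$\kappa_d=\frac{2d(d+1)}{d^2+d+2}<2.$$
The optimal cost per term is therefore bounded independently of the dimension. For almost all individual covariances of bounded condition number and almost all centers, the optimal cost per term is $d(d+3)/(2d+2)$ as $J\to\infty$. Almost every Gabor expansion on a sufficiently large lattice box needs exactly $2d$ Gaussian and $2d$ sine neurons. The lower bounds concern exact equality, not approximation.

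## 1 Introduction

Sums of Gaussians are a basic representation in machine learning and scientific computing. They appear in RBF networks (Park & Sandberg, 1991), in time-frequency analysis, and in scene reconstruction (Kerbl et al., 2023). Liang et al. (2021) introduced reproducing activation functions (RAFs) so that one neural network (NN) can represent such classical tools without error. Their poly-sine-Gaussian networks reproduce polynomials, Gabor atoms and Gaussian RBFs (their Thm. 3 and Lems. 1 and 2).

The construction behind those lemmas writes a Gaussian on $\mathbb R^d$ as a product of $d$ univariate Gaussians. An expansion with $J$ scattered centers then costs $dJ$ Gaussian neurons. A single term does need $d$ of them, so this may look optimal. We show that different terms can share neurons even when their centers are unrelated, and we find the limit of this sharing.

**Contribution.** Our results are as follows.

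1. We reduce the number of Gaussian neurons, minimized over all architectures, to a problem on sums of squares with integer multiplicities.
2. For a common covariance and almost all centers, we show that this number lies between $\kappa_dJ$ and $\kappa_dJ+3d+2$. This is the main result. Counting parameters would give only $dJ/(d+1)$.
3. We find the optimal leading constant for generic covariances of bounded condition number. We also find the exact Gaussian and sine counts for generic Gabor expansions on large lattice boxes.

## 2 Related Works

**Exact representation by NNs.** Earlier work mostly treats polynomial targets. Examples are networks with rectified power units (Li et al., 2020) and filling architectures of polynomial networks (Kileel et al., 2019; Dao & Rodriguez, 2026). Yarotsky (2023) found algebraic constraints on networks with one transcendental layer. For exact reproduction of scattered Gaussian expansions by univariate Gaussian neurons, we know of no earlier count below $dJ$ and no earlier lower bound for unrestricted depth.

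**Exponential identities.** Our reduction rests on the theorem of Ax (1971). The principle that iterated exponentials satisfy only the obvious identities is also due to van den Dries (1984) and Henson & Rubel (1984). We use it as a known tool.

**Dimension arguments.** Lower bounds by transcendence degree go back to Motzkin and Belaga; see Bürgisser et al. (1997). The flag estimates in our main lower bound are modeled on Cartan's test (Bryant et al., 1991). For general covariances we use the stationarity argument of Ådlandsvik (1987) in the form given by Nenashev (2017); see also Blomenhofer & Casarotti (2025). The sine count adapts the complement argument from phase retrieval (Balan et al., 2006).

## 3 The Cost of Reproduction

### 3.1 Abstract Framework

A *poly-sine-Gaussian network* on $\mathbb R^d$ is a finite sequence of neurons. The input $u$ of a neuron is an affine function of $x$ and of the outputs of earlier neurons. Its output is
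$$\alpha_1u+\alpha_2u^2+\alpha_3\sin(\beta_1u)+\alpha_4e^{-(\beta_2u)^2},$$
with its own real parameters. The network output is an affine function of $x$ and of all neuron outputs. This model includes layered and residual networks. The depth is the largest number of neurons on a directed path.

A neuron is *Gaussian* if $\alpha_4\ne0$, and it is a *sine* neuron if $\alpha_3\neq0$. Let $G(f)$ be the least number of Gaussian neurons in a network equal to $f$ on $\mathbb R^d$, with $G(f)=\infty$ if there is no such network. All our constructions can be put in layered form by carrying values through identity neurons.

We write $p\equiv q$ if $p-q$ is constant. An *amplitude* is a real polynomial in $x$ and in finitely many functions $\sin(\omega\cdot x+\varphi)$. Constants are amplitudes. All proofs are in the Appendix.

**Theorem 1 (Reduction to Sums of Squares).** *Let $f=\sum_{j=1}^Jp_je^{-q_j}$ with amplitudes $p_j$ and real polynomials $q_j$. Consider the condition that there are real polynomials $g_1,\dots,g_K$ and integers $n_{jk}\ge0$ with*
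$$q_j\equiv\sum_{k=1}^Kn_{jk}\,g_k^2\qquad(j=1,\dots,J).\tag{1}$$

*(i) Condition (1) implies $G(f)\le K$.*

*(ii) If all $p_j$ are nonzero and $q_i\not\equiv q_j$ for $i\ne j$, then $G(f)$ is the least $K$ for which (1) can hold. If all $q_j$ have degree at most two, the $g_k$ can be taken affine.*

For instance, $e^{-q}$ is reproducible exactly when $q$ is a sum of squares plus a constant. In particular, $e^{x_1}$ is not reproducible. The same argument shows that sine and Gaussian neurons cannot improve the exact reproduction of polynomials in Thm. 3 of Liang et al. (2021).

**Lemma 1.** *If a network equals a polynomial, then replacing every sine and Gaussian term by its value at $x=0$ does not change the output. In particular, the degree is at most $2^L$, where $L$ is the depth.*

### 3.2 Examples and Optimal Counts

The first two examples concern expansions
$$f(x)=\sum_{j=1}^Jp_j(x)\exp\!\big(-(x-c_j)^TA_j(x-c_j)\big),\tag{2}$$
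with amplitudes $p_j$, centers $c_j\in\mathbb R^d$, and symmetric positive definite matrices $A_j$.

#### 3.2.1 Example 1: Scattered Centers

**Theorem 2 (Lower Bound at Every Depth).** *Fix any $A_1,\dots,A_J$, and let all $p_j$ be nonzero. Suppose that the $dJ$ coordinates of the centers are algebraically independent over the field generated by the entries of the $A_j$. This holds for almost all centers. Then*
$$G(f)\ge\max\{d,\ \kappa_dJ\}.$$

**Theorem 3 (Dimension-Independent Cost per Term).** *Suppose $A_1=\dots=A_J$, and let the centers be arbitrary.*

*(i) We have $G(f)\le\kappa_dJ+3d+2$.*

*(ii) If the $p_j$ are constants, then $f$ is reproduced by a layered network of depth $1+\lceil\log_2(J+d)\rceil$. Its first layer has $2J+d$ Gaussian neurons, and its other layers have at most $12(J+d)$ neurons in total, all with activation $x^2$.*

Thus, for a common covariance and almost all centers, $G(f)$ is determined up to an additive $3d+2$. With nonzero constant amplitudes, the least total number of neurons is of order $J+d$, with absolute constants.

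The constant $\kappa_d$ arises as follows. Two parallel affine functions produce a linear form as the difference of their squares, so two neurons can encode one center. Such a pair still has a free scale and a free offset. With $D=d(d+1)/2$, the free parameters of $D$ pairs encode one more center. Hence $2D$ neurons serve $D+1$ centers, and $\kappa_d=2D/(D+1)$. Thm. 2 shows that no other form of sharing does better.

#### 3.2.2 Example 2: Individual Covariances

Let
$$\lambda_d=\frac{d(d+3)}{2(d+1)}.$$

**Theorem 4 (Anisotropic Expansions).**

*(i) For every $d$ and $\chi\ge1$ there is a constant $C(d,\chi)$ such that $G(f)\le\lambda_dJ+C(d,\chi)$ whenever all $A_j$ have condition number at most $\chi$.*

*(ii) For almost all $(A_j,c_j)_{j\le J}$ and all nonzero amplitudes, $G(f)\ge\lambda_dJ$.*

#### 3.2.3 Example 3: Gabor Expansions

On a lattice, the counts no longer depend on the number of terms. Consider
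$$f(x)=\sum_{m\in\{0,\dots,M\}^d}p_m(x)\,e^{-|x-m|^2},\tag{3}$$
where $M\ge1$ and each $p_m$ is a real trigonometric polynomial with frequencies in $\{-n,\dots,n\}^d$.

**Theorem 5 (Exact Counts on a Lattice).** *Every function (3) is reproduced by a network with $2d$ Gaussian and $2d$ sine neurons. If $n>d$, then for almost all coefficients, every network reproducing it has at least $2d$ Gaussian and at least $2d$ sine neurons.*

## 4 Numerical Values

Table 1 evaluates the formulas above. It involves no experiments.

**Table 1.** Gaussian neurons per term as $J\to\infty$.

| Dimension $d$ | 1 | 2 | 3 | 4 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| Product construction | 1 | 2 | 3 | 4 | 10 | $d$ |
| Optimal: generic covariances, bounded condition number | 1 | 5/3 | 9/4 | 14/5 | 65/11 | $\sim d/2$ |
| Optimal: common covariance, generic centers | 1 | 3/2 | 12/7 | 20/11 | 55/28 | $2$ |

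Liang et al. (2021) note that the Gaussian may not be the best basic function for an RAF. If it is replaced by $e^x$, one exponential neuron per term suffices. The last two rows therefore measure the overhead that the Gaussian forces in exact reproduction.

Exactness is essential to the lower bounds. Since $e^{1/\epsilon^2}e^{-(\epsilon t-1/\epsilon)^2}\to e^{2t}$ locally uniformly as $\epsilon\to0$, networks with $J$ Gaussian neurons approximate (2) arbitrarily well on a ball. With fewer than $G(f)$ Gaussian neurons, however, the weights or the size must diverge as the error tends to zero. Otherwise compactness would give equality on the ball, and analyticity would give equality on $\mathbb R^d$.

## 5 Conclusion

We have determined the leading number of Gaussian neurons needed for exact reproduction in two settings: a common covariance with generic centers, and generic covariances of bounded condition number. We have also found exact counts for generic Gabor expansions on large lattice boxes.

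Our constructions may use very large weights, and only Thm. 3(ii) bounds the number of polynomial neurons. We have not determined the optimal constant for isotropic terms with individual widths. For almost all centers, Thms. 2 and 4 place it between $\kappa_d$ and $\lambda_d$.

## A Preliminaries

### A.1 Independence of Exponentials

We use the following case of Thm. 3 of Ax (1971). If $y_1,\dots,y_m$ are entire functions on $\mathbb C^d$ that are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}(\partial y_i/\partial x_a).$$

**Lemma 2.** *Let $\Lambda$ be a finitely generated additive group of entire functions vanishing at $0$. Let $\mathcal R$ be the $\mathbb C[x]$-span of $\{e^y:y\in\Lambda\}$, and suppose $\Lambda\subset\mathcal R$. Then the functions $e^y$, $y\in\Lambda$, are linearly independent over $\mathbb C[x]$.*

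*Proof.* The group $\Lambda$ is torsion-free, so it has a basis $y_1,\dots,y_m$. This basis is $\mathbb Q$-linearly independent modulo constants. A finitely generated $\mathbb Q$-span is countable, so we can choose nonzero $\mu_1,\dots,\mu_d\in\mathbb C$ such that adjoining $\mu_1x_1,\dots,\mu_dx_d$ preserves this independence.

Ax's theorem gives transcendence degree at least $m+2d$ for the enlarged family. Removing the $d$ functions $e^{\mu_ax_a}$ leaves at least $m+d$. Since each $y_i$ lies in $\mathcal R$, the remaining field is $\mathbb C(x,e^{y_1},\dots,e^{y_m})$. Its $m+d$ generators are therefore algebraically independent. ∎

### A.2 Derivations

Let $F\subset\mathbb R$ be a subfield, and let $t_1,\dots,t_r\in\mathbb R$ be algebraically independent over $F$. Then there is a derivation $\partial:\mathbb R\to\mathbb R$ that vanishes on $F$ and takes any prescribed real values at $t_1,\dots,t_r$ (Lang, 2002, Ch. VIII, §5). Here a derivation is an additive map with $\partial(st)=s\,\partial t+t\,\partial s$.

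### A.3 Sums of General Subspaces

"General" means "in a nonempty Zariski-open set". The next lemma is the argument of Ådlandsvik and Nenashev, stated without assuming irreducibility.

**Lemma 3.** *Let $X$ and $\Xi$ be finite-dimensional real vector spaces on which a group $\Gamma$ acts linearly. For $\xi\in\Xi$, let $W_\xi\subset X$ be spanned by finitely many vectors depending polynomially on $\xi$. Suppose that $\gamma W_\xi=W_{\gamma\xi}$ for $\gamma\in\Gamma$, and that $\dim W_\xi=e\ge1$ for general $\xi$. If $K\ge\lfloor\dim X/e\rfloor+e-1$, then there is a nonzero $\Gamma$-invariant subspace contained in $W_{\xi_1}+\dots+W_{\xi_K}$ for general $(\xi_1,\dots,\xi_K)$.*

*Proof.* Write $Z(\xi_1,\dots,\xi_k)=\sum_iW_{\xi_i}$. Let $a_k$ be the general dimension of $W_{\xi_0}\cap Z(\xi_1,\dots,\xi_k)$. This sequence is nondecreasing and at most $e$.

Put $k_0=\lfloor\dim X/e\rfloor$. If $a_{k_0}=0$, then a general sum of $k_0+1$ subspaces is direct, which is impossible by dimension. Hence $a_{k_0}\ge1$, and $a_k=a_{k+1}>0$ for some $k\le k_0+e-1$.

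For general parameters, adjoining a $(k+1)$-st subspace therefore does not change the intersection with $W_{\xi_0}$. By symmetry, neither does replacing one of the $k$ subspaces. Replacing them one at a time gives
$$W_{\xi_0}\cap Z(\xi_1,\dots,\xi_k)=W_{\xi_0}\cap Z(\xi_1',\dots,\xi_k')\ne0.$$

Let $Y$ be the set of vectors that belong to $Z(\xi_1',\dots,\xi_k')$ for general $\xi'$. It is a $\Gamma$-invariant linear subspace. Fixing general $\xi_0,\dots,\xi_k$ in the last display shows that $Y\neq0$. Since $Y$ has a finite basis, it is contained in a general sum of $k$ or more subspaces. ∎

## B Proofs of the Results

### B.1 Proof of Theorem 1 and Lemma 1

**Part (i).** By (1), each $e^{-q_j}$ is a constant multiple of $\prod_k(e^{-g_k^2})^{n_{jk}}$. Products are computed through $ab=\frac14((a+b)^2-(a-b)^2)$. The $g_k$ and the amplitudes need no Gaussian neurons. Hence $G(f)\le K$.

**Part (ii).** Take a network equal to $f$. Write its Gaussian terms as multiples of $e^{-u_1^2},\dots,e^{-u_K^2}$ and its sine terms as multiples of $\sin v_1,\dots,\sin v_s$. The $u_k$ and $v_l$ are entire and real on $\mathbb R^d$. By induction along the network, every neuron input and the network output are polynomials in $x$, the $e^{-u_k^2}$ and the $\sin v_l$.

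Let $\Lambda$ be generated by the functions $u_k^2$, $iv_l$, $q_j$, and $i\omega\cdot x$ for the frequencies $\omega$ of the amplitudes, each minus its value at $0$. The preceding observation gives $\Lambda\subset\mathcal R$, so Lem. 2 applies.

The network output is a $\mathbb C[x]$-combination of functions $e^y$ with
$$y\equiv-\sum_kn_ku_k^2+i\sum_lm_lv_l,\qquad n_k\in\mathbb Z_{\ge0},\ m_l\in\mathbb Z.$$
On the other hand, the hypotheses ensure that for each $j$, some exponent $y\equiv-q_j+i\omega\cdot x$ has a nonzero coefficient in $f$. By Lem. 2, this exponent has the displayed form. Taking real parts on $\mathbb R^d$ gives
$$q_j\equiv\sum_kn_{jk}u_k^2,\qquad n_{jk}\in\mathbb Z_{\ge0}.\tag{4}$$

By Lem. 2 again, there is a ring homomorphism $\pi:\mathcal R\to\mathbb C[x]$ that fixes $\mathbb C[x]$ and sends every $e^y$, $y\in\Lambda$, to $1$. It sends each sine or Gaussian term to its value at $0$. By induction, it sends each neuron input to the corresponding input of the network in which those terms are frozen. Thus $g_k=\pi(u_k)$ is a real polynomial, and applying $\pi$ to (4) gives (1).

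The leading terms of a sum of real squares cannot cancel. So if all $q_j$ have degree at most two, every $g_k$ that occurs in (1) is affine.

**Lemma 1.** The construction of $\pi$ applies to every network. If the output $f$ is a polynomial, then $f=\pi(f)$, which is the output of the frozen network. In that network, each neuron at most doubles the degree. ∎

### B.2 Proof of Theorem 2

Let $K=G(f)$. The centers are distinct, so Thm. 1(ii) gives affine functions $g_k=w_k\cdot x+b_k$ satisfying (1). By minimality, every $w_k$ is nonzero. Comparing coefficients gives
$$\sum_kn_{jk}w_kw_k^T=A_j,\qquad\sum_kn_{jk}b_kw_k=-A_jc_j.\tag{5}$$
Since $A_1$ has rank $d$, we have $K\ge d$.

**Step 1: Linearization.** Let $F$ be the field generated by the entries of the $A_j$. The entries of the vectors $A_jc_j$ are algebraically independent over $F$. Given any $Y_1,\dots,Y_J\in\mathbb R^d$, choose a derivation that vanishes on $F$ and sends $-A_jc_j$ to $Y_j$. Applying it to (5) gives $\dot w_k\in\mathbb R^d$ and $\dot b_k\in\mathbb R$ such that, for all $j$,
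$$\sum_kn_{jk}(w_k\dot w_k^T+\dot w_kw_k^T)=0,\tag{6}$$
$$\sum_kn_{jk}(\dot b_kw_k+b_k\dot w_k)=Y_j.\tag{7}$$

The $Y_j$ are arbitrary, so the rows of $(n_{jk})$ are linearly independent. Hence $K\ge J$, which proves the case $d=1$. From now on let $d\ge2$, and let $H\subset\mathbb R^K$ be the row space, of dimension $J$.

**Step 2: A flag of subspaces.** Choose a basis $t_1,\dots,t_d$ of $\mathbb R^d$ with $w_k\cdot t_1\ne0$ for all $k$. Put $v_a=(w_k\cdot t_a)_k\in\mathbb R^K$. With coordinatewise multiplication in $\mathbb R^K$, define
$$H_a=v_1H+\dots+v_aH,\qquad h_a=\dim H_a,\qquad\sigma=\dim\sum_{a,b}v_av_bH.$$
Then $h_1=J$. Write $h_d=J+\delta$.

Order $t_2,\dots,t_d$ greedily, so that each in turn increases the dimension of the sum as much as possible. The gain from a fixed subspace $v_aH$ can only decrease as the sum grows. Hence the increments $h_a-h_{a-1}$, $a\geq2$, are nonincreasing, and
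$$h_a\ge J+\frac{a-1}{d-1}\,\delta.\tag{8}$$

We now bound $\sigma$. Let $U_a=v_1H_d+\dots+v_aH_d$, so that $\dim U_1=h_d$ and $\dim U_d=\sigma$. For $a\ge2$, multiplication by $v_a$ maps $H_d$ onto $U_a/U_{a-1}$. This map vanishes on $H_{a-1}$, because $v_av_bH\subset v_bH_d\subset U_{a-1}$ for $b<a$. Using (8), we obtain
$$\sigma\le h_d+\sum_{a=2}^d(h_d-h_{a-1})\le J+\frac{d+2}{2}\,\delta.\tag{9}$$

**Step 3: The solutions of (6).** Let $T$ be the space of all $(\dot w_k)_k$ satisfying (6). In the coordinates $y_a=(\dot w_k\cdot t_a)_k\in\mathbb R^K$, equation (6) reads
$$v_ay_b+v_by_a\in H^\perp\qquad\text{for all }a,b.$$
If $y_1=\dots=y_{a-1}=0$, then $v_by_a\in H^\perp$ for all $b\le a$, which means $y_a\in H_a^\perp$. Filtering $T$ by the number of leading blocks that vanish, and using (8), gives
$$\dim T\le\sum_{a=1}^d(K-h_a)\le dK-dJ-\frac d2\,\delta.\tag{10}$$

Let $T_0\subset T$ consist of the solutions of the form $\dot w_k=s_kw_k$. For these, (6) says that $s\in\mathbb R^K$ is orthogonal to $\sum_{a,b}v_av_bH$. Since all $w_k$ are nonzero, $\dim T_0=K-\sigma$.

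**Step 4: The solutions of (7).** The linear map
$$s\mapsto\Big(\sum_kn_{jk}s_kw_k\Big)_{j\le J}$$
has row space $H_d$. Its image $W\subset\mathbb R^{dJ}$ therefore has dimension $J+\delta$.

The contribution of $\dot b$ to (7) lies in $W$, and so does the contribution of any $\dot w\in T_0$. By Step 1, equation (7) thus induces a surjection $T/T_0\to\mathbb R^{dJ}/W$. With (10), this gives
$$dJ-J-\delta\le\Big(dK-dJ-\frac d2\,\delta\Big)-(K-\sigma),$$
that is,
$$(2d-1)J+\frac{d-2}{2}\,\delta\le(d-1)K+\sigma.$$

Put $\gamma=(d-2)/(d+2)\in[0,1)$. By (9), $\frac{d-2}{2}\delta\ge\gamma(\sigma-J)$. Since $\sigma\le K$, we conclude that
$$(2d-1-\gamma)J\le(d-1)K+(1-\gamma)\sigma\le(d-\gamma)K.$$
Finally,
$$\frac{2d-1-\gamma}{d-\gamma}=\frac{2d^2+2d}{d^2+d+2}=\kappa_d.\qquad∎$$

### B.3 Proof of Theorem 3

After a linear change of variables, we may assume $A_j=I$. Put $\ell_j=c_j\cdot x$ and $D=d(d+1)/2$.

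**Part (i), Step 1: Rational combinations.** We first find at most $\kappa_dJ+2d+2$ affine functions whose squares contain every $\ell_j$ in their $\mathbb Q$-span, modulo constants.

Start with the $2d$ functions $x_a$ and $x_a+1$. The $\mathbb Q$-span of their squares contains $|x|^2$ and all rational linear forms. We may therefore add a rational linear form to any target $\ell_j$.

Divide the targets into blocks of size $D+1$ and a remainder of size $r\le D$. For a target $\ell$ in the remainder, use the two functions $\ell$ and $\ell+1$.

Consider a block, relabeled $\ell_0,\dots,\ell_D$. Squares of linear forms span the $D$-dimensional space of quadratic forms, and rational points are Zariski dense. After adding rational linear forms, we may thus assume that $\ell_1^2,\dots,\ell_D^2$ is a basis of that space. Write
$$|x|^2=\sum_{p=1}^D\varepsilon_pt_p^2\ell_p^2,\qquad\varepsilon_p\in\{-1,0,1\},\quad t_p>0.$$
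The form $|x|^2$ is nondegenerate, so the $\ell_p$ with $\varepsilon_p\neq0$ span all linear forms. Choose real $b_p$ with $\sum_p2\varepsilon_pt_pb_p\ell_p=\ell_0$, and set
$$g_p=t_p\ell_p+b_p,\qquad g_p'=g_p+\frac1{2t_p}.$$
Then
$$(g_p')^2-g_p^2\equiv\ell_p\quad(1\le p\le D),\qquad\sum_p\varepsilon_pg_p^2-|x|^2\equiv\ell_0.$$

Each block uses $2D=\kappa_d(D+1)$ functions. The total is
$$2d+\kappa_d(J-r)+2r=\kappa_dJ+2d+\frac{2r}{D+1}<\kappa_dJ+2d+2.$$

**Part (i), Step 2: Nonnegative multiplicities.** Relabel these functions as $g_k=w_k\cdot x+b_k$. After dividing them by the square root of a common denominator, we have
$$2\ell_j\equiv\sum_kr_{jk}g_k^2,\qquad r_{jk}\in\mathbb Z.$$
The quadratic parts of these sums vanish. The relations therefore persist when every $g_k$ is replaced by $\epsilon\,w_k\cdot x+b_k/\epsilon$.

Let $N=\max|r_{jk}|$. For small $\epsilon>0$, the polynomial $|x|^2-N\sum_kg_k^2$ has positive definite quadratic part. Up to a constant, it equals $\sum_{a=1}^d\eta_a^2$ with affine $\eta_a$. Hence
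$$|x-c_j|^2\equiv|x|^2-2\ell_j\equiv\sum_k(N-r_{jk})g_k^2+\sum_{a=1}^d\eta_a^2.$$
All multiplicities are nonnegative integers, so Thm. 1(i) gives the bound.

**Part (ii).** Choose $\epsilon>0$ so small that $|x|^2-\epsilon^2\sum_j\ell_j^2$ is positive definite, and write this form as $\sum_{a=1}^d\eta_a^2$ with linear $\eta_a$. The first layer computes
$$z_j=e^{-(\epsilon\ell_j)^2},\qquad z_j'=e^{-(\epsilon\ell_j-1/\epsilon)^2},\qquad e^{-\eta_a^2}.$$
We have
$$z_j'\prod_{l\ne j}z_l\prod_ae^{-\eta_a^2}=e^{|c_j|^2-1/\epsilon^2}\,e^{-|x-c_j|^2}.$$

Take a complete binary tree of height $\lceil\log_2(J+d)\rceil$. At its leaves, place the pairs $(z_j,\ p_je^{1/\epsilon^2-|c_j|^2}z_j')$, the pairs $(e^{-\eta_a^2},0)$, and copies of $(1,0)$. At each internal node, merge the two pairs by the product rule
$$(P,Q),\ (P',Q')\ \mapsto\ (PP',\ PQ'+P'Q).$$
The second entry at the root is $f$. There are fewer than $2(J+d)$ merges, and each uses six square neurons in one layer. ∎

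### B.4 Proof of Theorem 4

**Part (ii).** For almost all data, the $Jd(d+3)/2$ free entries of the $A_j$ and $c_j$ are algebraically independent over $\mathbb Q$. Thm. 1(ii) gives (5) with $K=G(f)$. So these entries lie in the field generated by the $K(d+1)$ coordinates of the $w_k$ and $b_k$. Hence $K(d+1)\ge Jd(d+3)/2$.

**Part (i), Step 1: An open set of tuples.** Let $E$ be the space of polynomials of degree at most two modulo constants, so that $\dim E=d(d+3)/2$. Let $E_1\subset E$ consist of the linear forms. For an affine function $g$, let $T_g\subset E$ consist of the products of $g$ with affine functions. If $g$ is nonconstant, then $T_g$ has dimension $d+1$, and its image in $E/E_1$ has dimension $d$.

Put $K=\lfloor\lambda_dJ\rfloor+d$. We claim that, for general $r_k\in\mathbb R^J$ and general affine $g_k$,
$$\sum_{k=1}^Kr_k\otimes T_{g_k}=\mathbb R^J\otimes E.\tag{11}$$

Let $\Gamma$ be the product of $GL_J(\mathbb R)$ and the affine group of $\mathbb R^d$. A nonzero $\Gamma$-invariant subspace of $\mathbb R^J\otimes E$ has the form $\mathbb R^J\otimes E'$, with $E'\neq0$ invariant under affine substitutions. Taking differences of translates if necessary, we see that $E'$ contains a nonzero linear form, so $E'\supset E_1$. By Lem. 3 with $e=d+1$, the left side of (11) contains $\mathbb R^J\otimes E_1$.

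The quotient $\mathbb R^J\otimes(E/E_1)$ is irreducible under $\Gamma$. Lem. 3 applies to it with $e=d$, because $J(d+1)/2\le\lambda_dJ$. So the left side of (11) maps onto the quotient, and the claim follows.

Positive integer vectors are Zariski dense. We may therefore fix $r_k\in\mathbb Z_{>0}^J$ such that (11) holds for some $g_1,\dots,g_K$. Equation (11) says that the map
$$\Phi(g_1,\dots,g_K)=\sum_kr_k\otimes g_k^2$$
has surjective differential there. Its image contains a nonempty bounded open set $U$. By homogeneity, it contains $\epsilon U$ for every $\epsilon>0$.

**Part (i), Step 2: A shared family.** Every positive definite quadratic form lies in the interior of a cone generated by finitely many squares of linear forms. The forms of trace one and condition number at most $\chi$ make up a compact set. Hence there are $B=B(d,\chi)$ linear forms whose squares generate a cone with all such forms in its interior.

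Adjoin the $2d$ functions $\theta x_a\pm1/\theta$, whose squares equal $\theta^2x_a^2\pm2x_a$ modulo constants. Let $\mathcal C\subset E$ be the cone generated by all $B+2d$ squares, and let $q_j=(x-c_j)^TA_j(x-c_j)$.

The new squares supply any linear part, at the price of an $O(\theta^2)$ change in the quadratic part. This holds uniformly in a bounded neighborhood of the $q_j$. For small $\theta>0$, every $q_j$ therefore lies in the interior of $\mathcal C$.

For small $\epsilon$, the open set $(q_1,\dots,q_J)-\epsilon U$ is contained in $\mathcal C^J$. Nonnegative rational combinations of the generators are dense in $\mathcal C$, so this open set contains a tuple of such combinations. Thus $(q_j)_j$ is the sum of such a tuple and a value of $\Phi$. Rescaling the shared functions clears the denominators. This gives (1) with at most $\lambda_dJ+3d+B(d,\chi)$ functions. ∎

### B.5 Proof of Theorem 5

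**Upper bound.** The $2d$ functions $\sin x_a$ and $\cos x_a$ generate all the $p_m$. For integers $0\le m_a\le M$,
$$(x_a-m_a)^2\equiv(M-m_a)\Big(\frac{x_a}{\sqrt M}\Big)^2+m_a\Big(\frac{x_a-M}{\sqrt M}\Big)^2.$$
The construction in Thm. 1(i) therefore uses $2d$ Gaussian and $2d$ sine neurons.

**Gaussian neurons.** For almost all coefficients, every $p_m$ is nonzero. Take $g_k=w_k\cdot x+b_k$, $k\le K$, from Thm. 1(ii). Subtracting the identity (1) for $m=0$ from the one for $m=e_a$ gives
$$-2x_a\equiv\sum_kr_{ak}g_k^2\qquad(a=1,\dots,d).$$
The $d$ rows $(r_{ak})_k$ are linearly independent, and each is a linear relation among the forms $(w_k\cdot x)^2$. These forms span a space of dimension at least $d$, since the $w_k$ span $\mathbb R^d$. Hence $K\ge2d$.

**Sine neurons.** Suppose a network with $s\le2d-1$ sine neurons reproduces $f$, and use the notation of B.1. Choose a $\mathbb Q$-linear projection $\tau$ from the real functions on $\mathbb R^d$ onto $\{\nu\cdot x:\nu\in\mathbb Q^d\}$. By Lem. 2, the rule
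$$P(x)\,e^y\mapsto P(0)\,e^{i\tau(\operatorname{Im}y)}\qquad(P\in\mathbb C[x],\ y\in\Lambda)$$
defines a ring homomorphism on $\mathcal R$.

This homomorphism sends the coordinates and the Gaussian terms to constants. It sends $\sin v_l$ to $\sin(\nu_l\cdot x+\varphi_l)$ with $\nu_l\in\mathbb Q^d$ and $\varphi_l\in\mathbb R$. It sends $f$ to
$$p=\sum_me^{-|m|^2}p_m.$$
So $p$ is a polynomial in these $s$ sinusoids.

Choose a maximal linearly independent subfamily $(\nu_l)_{l\in S}$, and a point $z$ with $\nu_l\cdot z+\varphi_l=\pi/2$ for $l\in S$. The remaining $\nu_l$ do not span $\mathbb R^d$: either $|S|<d$, or at most $d-1$ vectors remain. Choose a nonzero $u\in\mathbb Z^d$ orthogonal to them. All $s$ sinusoids are even in $t$ along the line $z+tu$. Hence $t\mapsto p(z+tu)$ is even.

Fix $u$ and an index $a$ with $u_a\ne0$. Evenness forces the coefficients of $\sin(ku_at)$ in $p(z+tu)$ to vanish for $k=1,\dots,n$. For each $z$, these are $n$ independent linear conditions on $p$, as the functions $\sin(k(x_a-z_a))$ show. The conditions depend smoothly on $z\in\mathbb R^d$.

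The admissible pairs $(z,p)$ therefore form a manifold whose dimension is $n-d>0$ less than that of the space of all $p$. Its projection to that space has measure zero. There are countably many $u$, and the linear map $(p_m)_m\mapsto p$ is onto. So almost every $f$ needs at least $2d$ sine neurons. ∎
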